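\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newmdtheoremenv{result}{Result}
\newcommand{\local}{\textsf{LOCAL}}
\newcommand{\congest}{\textsf{CONGEST}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{A Threshold Theorem for Distributed Packing and Covering,\\ and Tight Bounds for General Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Load balancing combines covering constraints (every client is served) with packing constraints (no server is overloaded). Assadi, Bernstein and Langley [DISC 2020] showed that a constant factor of slack in the server loads makes it solvable in $\polylog(n)$ distributed rounds. We ask which other combinations of packing and covering constraints become easy with slack.

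Fix any family of packing and covering constraints on $0/1$ variables, each with a strict and a relaxed form. A variable may occur in any number of constraints. The task is to satisfy the relaxed forms, given that the strict forms are satisfiable. Let $\gamma$ be the margin by which threshold rounding of the linear relaxation succeeds for this family.
\begin{itemize}
\item If $\gamma>0$, then $O(\gamma^{-2}\log n)$ deterministic \congest{} rounds suffice.
\item If $\gamma<0$, then $n^{\Omega(1)}$ rounds are necessary, even for randomized or quantum \local{} algorithms.
\end{itemize}
We leave $\gamma=0$ open in general. For finitely many counting constraints on one sort of variable, we show that this case also takes $n^{\Omega(1)}$ rounds.

We also settle two generalizations of min-max load balancing in the \local{} model. If each weighted client must pick one of its admissible sets of at most $r$ servers, where $16\le r\le n$, then the best ratio achievable in $\polylog(n)$ rounds is $\Theta(\log r/\log\log r)$. If loads are monotone and subadditive, then it is $\Theta(\log n/\log\log n)$, even when each client picks a single server.
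\end{abstract}

\section{Introduction}

In the \emph{load balancing} problem, clients and servers form a bipartite network, each client picks an adjacent server, and the largest server load should be small. Halld\'orsson et al.~\cite{HKPR18} studied it under the name \emph{backup placement}, and gave an $O(\log n/\log\log n)$-approximation in $\polylog(n)$ rounds for unweighted clients. Assadi, Bernstein and Langley~\cite{ABL20} reduced the ratio to a constant. Their key observation is that slack creates locality: once the server capacities are doubled, every unassigned client has an augmenting path of logarithmic length. The ratio for weighted clients has since been brought down to $2+\varepsilon$ in the \congest{} model~\cite{ALPZ21}, even on unrelated machines~\cite{BGW26}.

Load balancing is the simplest \emph{mixed} packing--covering integer program, and two neighboring classes of problems are by now well understood. Pure packing and pure covering integer programs have $(1\pm\varepsilon)$-approximations in $\polylog(n)$ \local{} rounds~\cite{GKM17,CL23}. These algorithms solve large pieces of the instance by brute force, so integrality gaps do not affect them. Mixed \emph{linear} programs can be approximated in $\polylog(n)$ \congest{} rounds, by recent work of Bernstein, Gupta and Wang~\cite{BGW26}. For mixed integer programs, we know of results only for particular problems, such as those above and the Santa Claus problem~\cite{VWBMS26}.

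This raises the question that we study: \emph{How much slack makes a mixed packing--covering problem local? In particular, can unbounded messages and computation ever do better than rounding the linear relaxation?}

\subparagraph{Our first contribution.}
We describe a problem by a \emph{template}: a set of packing and covering constraints on $0/1$ variables, of any arities, each with a strict and a relaxed form. An instance applies these constraints to variables in an arbitrary way, and is promised to have a strict solution. The algorithm must find a relaxed one. The obvious approach is to compute a fractional solution and switch on the variables that exceed a threshold. The \emph{margin} $\gamma$ of the template (Definition~\ref{def:margin}) measures how much error this approach can tolerate. It is negative when every choice of thresholds fails by some fixed amount.

\begin{result}[Formalized in Theorem~\ref{thm:threshold}]\label{res:1}
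A template with margin $\gamma>0$ can be solved deterministically in $O(\gamma^{-2}\log n)$ rounds with one-bit messages. A template with $\gamma<0$ requires $n^{\Omega(1)}$ rounds in the \local{} model, even with randomness or quantum communication. So does a finite template of counting constraints on one sort of variable with $\gamma=0$.
\end{result}

Thus, unless its margin is exactly zero, a template that has any $n^{o(1)}$-round algorithm is already solved by threshold rounding. For example, suppose that each covering constraint promises that half of its variables are on and demands only a quarter, and that each capacity may be exceeded by a factor $\alpha$. Then $O(\log n)$ rounds suffice for $\alpha>3$, and $n^{\Omega(1)}$ rounds are needed for $\alpha<3$. We do not resolve $\gamma=0$ for general templates, and the exponent in our general lower bound is very small.

The lower bound rests on a structural lemma (Lemma~\ref{lem:structural}). A fast algorithm must be able to move gradually between many local solutions. A Borsuk--Ulam argument finds a point along the way at which the algorithm treats $p$ solutions with cyclic symmetry. Monotone functions with this symmetry have sharp thresholds, and these thresholds round the linear relaxation.

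\subparagraph{Our second contribution.}
Ordinary load balancing is not itself a template, because each of its variables burdens just one server. We determine what happens as this restriction is lifted. Let each client have a list of \emph{admissible sets} of at most $r$ servers, and place a copy of its data on every server in the set that it picks. This is backup placement with arbitrary rules on where the copies may go.

\begin{result}[Formalized in Theorem~\ref{thm:sets} and Corollary~\ref{cor:polylog}]
For weighted clients with admissible sets of size at most $r$, where $16\le r\le n$, the best approximation of the maximum load achievable in $\polylog(n)$ randomized \local{} rounds is $\Theta(\log r/\log\log r)$.
\end{result}

This runs from a constant ratio, as in~\cite{ABL20}, to the ratio of~\cite{HKPR18}. The constant ratio also depends on loads being additive. Suppose that each server divides its neighbors into classes, such as clients that share a setup, and pays once for each class that it serves. This is already as hard as arbitrary subadditive loads.

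\begin{result}[Formalized in Theorems~\ref{thm:lower} and~\ref{thm:upper}]
For monotone subadditive loads and every integer $1\le k\le\log n$, a $k$-approximation of the maximum load takes $n^{1/k}$ \local{} rounds, up to polylogarithmic factors. The lower bound applies to every ratio below $k+1$. It holds for unit clients with admissible sets, and also for single-server choices with class loads.
\end{result}

\subparagraph{Beyond packing and covering.}
Result~\ref{res:1} depends on the constraints being monotone. Appendix~\ref{app} gives a promise coloring problem for which the linear relaxation carries no information, but which can be solved in $2^{O(\sqrt{\log n})}$ rounds.

\subparagraph{Related work.}
The closest earlier work is that of Coiteux-Roy et al.~\cite{CDG24}. They show that $c$-coloring a $\chi$-chromatic graph takes $\widetilde\Theta(n^{1/\alpha})$ rounds, where $\alpha=\lfloor (c-1)/(\chi-1)\rfloor$. We use their two general tools, stated as Lemmas~\ref{lem:glue} and~\ref{lem:cluster}.

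Our functions $g_\sigma$ are \emph{polymorphisms} in the sense of promise constraint satisfaction. In that area, topology was used in~\cite{KOWZ23} and sharp thresholds in~\cite{BGS21}, in both cases to study polynomial time. Linear programming is known to be optimal for monotone covering and packing problems under the Unique Games Conjecture~\cite{KMTV11}, and for deterministic constraint satisfaction in anonymous networks~\cite{BD21}. Our lower bounds are unconditional and allow identifiers and randomness. Our upper bounds for Results 1--3 combine known techniques, which we credit where they are used.

\section{Preliminaries}

\subparagraph{Notation.}
We write $[t]=\{1,\dots,t\}$, compare vectors coordinatewise, and write $X_j$ for the $j$-th column of a matrix $X$. The number of nodes in the network is $n$.

\subparagraph{Templates.}
Let $\Sigma$ be a set of \emph{sorts}. Sorts can distinguish, for instance, variables of different weights. A \emph{type} consists of an arity $d$, sorts $\sigma_1,\dots,\sigma_d$, and nonempty relations $P\subseteq Q\subsetneq\{0,1\}^d$. It is a \emph{covering} type if $P$ and $Q$ are closed upward, and a \emph{packing} type if they are closed downward. A \emph{template} is a nonempty, possibly infinite, set of covering and packing types.

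An instance has variables, each with a sort, and constraints, each applying a type to $d$ distinct variables of the right sorts. The network joins each constraint to its variables. A $0/1$ assignment is a \emph{strict solution} if it puts every constraint in its relation $P$, and a \emph{relaxed solution} if it puts every constraint in $Q$. The task is to compute a relaxed solution, under the promise that a strict one exists.

For $y\notin Q$, let $J(y)$ be the set of zeros of $y$ if the type is covering, and the set of ones if it is packing. Every vector that agrees with $y$ on $J(y)$ lies outside $Q$. In particular, $J(y)\ne\emptyset$.

\begin{definition}\label{def:margin}
For thresholds $\theta\in[-1,2]^\Sigma$, let
\[
\gamma(\theta)=\inf\ \max_{j\in J(y)}\ \pm(x_j-\theta_{\sigma_j}).
\]
The infimum is over all types, all $y\notin Q$ and all $x\in\conv(P)$. The sign is $+$ for covering types and $-$ for packing types. The \emph{margin} of the template is $\gamma=\sup_\theta\gamma(\theta)$.
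\end{definition}

Thresholds outside $[0,1]$ allow a sort to be rounded to a constant.

A covering type is \emph{counting} if $P$ and $Q$ require at least $a$ and at least $b$ ones, where $1\le b\le a\le d$. A packing type is counting if $P$ and $Q$ allow at most $L$ and at most $L'$ ones, where $0\le L\le L'<d$. For a template of counting types on one sort in which both kinds occur, the definition gives
\begin{equation}\label{eq:counting}
2\gamma=\inf_{\text{covering}}\frac{a-b+1}{d-b+1}-\sup_{\text{packing}}\frac{L}{L'+1}.
\end{equation}
In the example of the introduction, the two terms are $1/3$ and $1/\alpha$.

\subparagraph{General load balancing.}
Each client picks one of its \emph{admissible sets}, which are nonempty sets of adjacent servers. Each server has a monotone subadditive function on sets of its neighbors, with value $0$ on the empty set. Its \emph{load} is the value of this function on the clients whose chosen sets contain it. We write $\OPT$ for the least possible maximum load. Loads are \emph{additive} if they are sums of positive client weights $w(c)$. They are \emph{class loads} if each server partitions its neighbors into classes and counts the classes from which it serves a client. The \emph{client graph} joins two clients if they have a common neighbor.

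\subparagraph{The models.}
Nodes have unique identifiers and know $n$, their neighbors and their own part of the input. The network need not be connected. In each round a node sends a message to each neighbor, of any length in \local{} and of $O(\log n)$ bits in \congest{}. Local computation is free. A $T$-round algorithm stops after $T$ rounds on every input, and we may assume that each node always outputs one of its legal choices.

Our lower bounds use only the following \emph{non-signaling} property. If every node within distance $T$ of a set $Z$ has the same initial knowledge in two $n$-node inputs, then the outputs on $Z$ have the same distribution in both. This holds with shared randomness, quantum communication and shared entanglement; see~\cite{CDG24}.

The next lemma applies to templates. It also applies to load balancing, with the promise $\OPT\le1$ and a bound on the load as the requirement. A \emph{fault} is a violated constraint or an overloaded server.

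\begin{lemma}[\cite{CDG24}]\label{lem:glue}
Let $I$ be an $N$-node instance on which every output has a fault, and let $Z_1,\dots,Z_q$ cover its constraints or servers. Suppose that for each $i$ there is an instance $I_i$ on the same nodes that satisfies the promise, and in which all nodes within distance $T+1$ of $Z_i$ have the same initial knowledge as in $I$. Then for $n\ge qN$, no $T$-round algorithm succeeds with probability at least $1/2$ on all $n$-node instances that satisfy the promise.
\end{lemma}

\begin{proof}
Run the algorithm on $q$ disjoint copies of $I$, padded with isolated variables or servers. Every copy has a fault. Choose $i_1,\dots,i_q\in[q]$ independently and uniformly. With probability at least $1-(1-1/q)^q>1/2$, some copy $j$ has a fault in $Z_{i_j}$. Fix indices for which this probability exceeds $1/2$, and replace each copy $j$ by $I_{i_j}$. The new instance satisfies the promise, and the outputs of the neighbors of the sets $Z_{i_j}$ keep their joint distribution.
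\end{proof}

We obtain each $I_i$ by deleting nodes. A deleted node stays in the network as an isolated variable or server.

\begin{lemma}[cf.~\cite{GKM17,CDG24}]\label{lem:cluster}
Let $k,s\ge1$ be integers. In $ks\,n^{1/k}\polylog(n)$ deterministic \local{} rounds, the vertices of a graph $H$ can be partitioned into clusters with colors in $[k]$ as follows. Any two vertices of a cluster are within distance $O(sn^{1/k}\log n)$ in $H$, and distinct clusters of the same color are at distance more than $s$.
\end{lemma}

\begin{proof}
Let $\varepsilon=n^{-1/k}$. In phase $i\in[k]$, all unclustered vertices start out available. While some vertex is available, grow a ball around it in the subgraph of $H^s$ induced by the available vertices. Stop when the next layer is smaller than $\varepsilon$ times the ball, which happens by radius $R=O(\varepsilon^{-1}\log n)$. The ball becomes a cluster of color $i$, and both the ball and the layer become unavailable. Less than an $\varepsilon$ fraction of the vertices of a phase stay unclustered, so none is left after $k$ phases.

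Each step involves only vertices within distance $s(R+1)$ of its center. Compute a decomposition of $H^{s(2R+3)}$ into parts of diameter $\polylog(n)$, properly colored with $O(\log n)$ colors; this takes $sR\polylog(n)$ rounds~\cite{RG20}. Go through these colors in turn. Each part simulates the steps centered in it, and parts of one color do not interfere.
\end{proof}

\section{A Structural Lemma}

In this section the template is finite. We first show that a fast algorithm can interpolate between any $k$ strict solutions. We then show that an interpolation between sufficiently many solutions contains a symmetric way to combine them.

Let $\Lambda=\{\lambda\in\{0,\dots,W\}^k:\max_i\lambda_i=W\}$. One should think of $\lambda_i$ as the depth of a node inside the region where the $i$-th solution is known. Points of $\Lambda$ are \emph{close} if every two of them differ by at most $1$ in each coordinate.

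\begin{definition}
An \emph{interpolation} of order $k$ and width $W$ is a family of functions $f_{\sigma,\lambda}:\{0,1\}^k\to\{0,1\}$, one for each sort $\sigma$ and each $\lambda\in\Lambda$, with two properties.
\begin{enumerate}
\item The function $f_{\sigma,\lambda}$ depends only on the coordinates in $\supp\lambda$.
\item For every type, all close $\lambda^1,\dots,\lambda^d$, and every $k\times d$ matrix $X$ whose rows lie in $P$, we have $(f_{\sigma_j,\lambda^j}(X_j))_{j\in[d]}\in Q$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:interp}
Let $k\ge2$ be fixed. If a finite template has no interpolation of order $k$, of any width, then it requires $\Omega(n^{1/(k-1)})$ rounds, even on networks of constant degree.
\end{lemma}

\begin{proof}
Let $D$ be the largest arity and let $W=T+3$. We build an instance $I$. It has $2D$ copies of a variable $(\sigma,\lambda,a)$ for each sort $\sigma$, each $\lambda\in\Lambda$ and each $a\in\{0,1\}^{\supp\lambda}$. For each type, all close $\lambda^1,\dots,\lambda^d$, and each matrix $X$ with rows in $P$, it has a constraint on every choice of distinct copies of
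\[
(\sigma_j,\lambda^j,X_j|_{\supp\lambda^j}),\qquad j\in[d].
\]
The instance has $O(W^{k-1})$ nodes and constant degree, where the constants depend on $k$ and the template.

Given a relaxed solution of $I$, we could let $f_{\sigma,\lambda}(a)$ be a value taken by at least $D$ copies of $(\sigma,\lambda,a|_{\supp\lambda})$. This would be an interpolation. Hence every output on $I$ has a fault.

Let $Z_i$ consist of the constraints with $\lambda^1_i=W$. These sets cover all constraints. Obtain $I_i$ by deleting each constraint that has a variable with $\lambda_i=0$. Giving $(\sigma,\lambda,a)$ the value $a_i$ whenever $\lambda_i>0$ yields a strict solution of $I_i$, because each remaining constraint then reads row $i$ of its matrix.

The variables of a deleted constraint have $\lambda_i\le1$, and those of a constraint in $Z_i$ have $\lambda_i\ge W-1$. Since $\lambda_i$ changes by at most $1$ in two hops, no node within distance $T+1$ of $Z_i$ is affected. Lemma~\ref{lem:glue} now rules out $T$ rounds whenever $n\ge C(T+3)^{k-1}$, for a suitable constant $C$.
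\end{proof}

To apply topology, we make $\lambda$ vary continuously. For $u\in[0,1]^k$ with $\max_iu_i=1$, let $\lambda(u)\in\Lambda$ be the random point obtained by rounding each $Wu_i$ up or down, independently, so that its mean is $Wu_i$. The distribution of $\lambda(u)$ is continuous in $u$. The possible values of $\lambda(u)$ are close, and their supports lie in $\supp u$.

We use Dold's theorem~\cite{Dold83}: if a nontrivial finite group acts freely on an $m$-connected complex and on a sphere of dimension at most $m$, then there is no equivariant continuous map from the complex to the sphere. For $a\in\{0,1\}^{\Z_p}$, define the \emph{rotation} $\rho a$ by $(\rho a)_t=a_{t+1}$.

\begin{lemma}\label{lem:structural}
Let $p$ be a prime, and suppose that a finite template has an interpolation of order $k>2^{|\Sigma|2^p}$. Then there are monotone, rotation-invariant functions $g_\sigma:\{0,1\}^{\Z_p}\to\{0,1\}$ such that
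\[
(g_{\sigma_j}(Y_j))_{j\in[d]}\in Q
\]
for every type and every matrix $Y$ whose rows are indexed by $\Z_p$ and lie in $P$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of all families $h=(h_\sigma)_{\sigma\in\Sigma}$ of functions $\{0,1\}^{\Z_p}\to\{0,1\}$. Then $|\mathcal H|<k$, and $\Z_p$ acts on $\mathcal H$ by $h\mapsto h\circ\rho$. For $\lambda\in\Lambda$ and $z\in\Z_p^k$, define $h^{\lambda,z}\in\mathcal H$ by
\[
h^{\lambda,z}_\sigma(a)=f_{\sigma,\lambda}(a_{z_1},\dots,a_{z_k}).
\]

Consider the pairs $(u,z)$ with $u\in[0,1]^k$, $\max_iu_i=1$ and $z\in\Z_p^k$. Identify two pairs if they differ only in entries $z_i$ with $u_i=0$. The resulting space $E$ is the $k$-fold join of $\Z_p$, which is $(k-2)$-connected. Adding $1$ to every $z_i$ defines a free action of $\Z_p$ on $E$.

Let $\mu(u,z)\in\mathbb R^{\mathcal H}$ be the distribution of $h^{\lambda(u),z}$. By the first property of an interpolation, $\mu$ is well defined on $E$. It is continuous, and it is equivariant because $h^{\lambda,z+1}=h^{\lambda,z}\circ\rho$.

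We claim that some $\mu(u,z)$ is fixed by $\Z_p$. Otherwise, project $\mu$ onto the orthogonal complement of the fixed subspace and normalize. This gives an equivariant map from $E$ to a sphere of dimension at most $k-2$. The action on that sphere is free because $p$ is prime, which contradicts Dold's theorem.

Fix such a point $(u,z)$, and take $h$ in the support of $\mu(u,z)$. Each $h\circ\rho^s$ is also in the support, so it equals $h^{\lambda,z}$ for some possible value $\lambda$ of $\lambda(u)$. These values are close. Apply the second property of an interpolation to the matrix formed by rows $z_1,\dots,z_k$ of $Y$. It shows that, for every type and every $Y$ with rows in $P$,
\begin{equation}\label{eq:shifts}
(h_{\sigma_j}(\rho^{s_j}Y_j))_{j\in[d]}\in Q\qquad\text{for all }s_1,\dots,s_d\in\Z_p.
\end{equation}

Now define
\[
g_\sigma(a)=\max\{h_\sigma(\rho^sb):b\le a,\ s\in\Z_p\}.
\]
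This function is monotone and rotation-invariant. For a covering type, the conclusion follows from~\eqref{eq:shifts}, since $g_\sigma\ge h_\sigma$ and $Q$ is closed upward. For a packing type, choose $Y'_j\le Y_j$ and $s_j$ that attain the maximum in $g_{\sigma_j}(Y_j)$. The rows of $Y'$ lie in $P$, since $P$ is closed downward. The conclusion is then~\eqref{eq:shifts} applied to $Y'$.
\end{proof}

\section{Packing and Covering Constraints}

\begin{theorem}\label{thm:threshold}
Consider a template with margin $\gamma$.
\begin{enumerate}
\item[(a)] If $\gamma>0$, a deterministic algorithm solves it in $O(\gamma^{-2}\log n)$ rounds with one-bit messages.
\item[(b)] If $\gamma<0$, there is a $c>0$, depending on the template, such that every non-signaling algorithm with success probability at least $1/2$ takes $\Omega(n^c)$ rounds.
\item[(c)] The conclusion of (b) also holds if $\gamma=0$ and the template consists of finitely many counting types on one sort.
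\end{enumerate}
\end{theorem}

In particular, every finite counting template on one sort either takes $O(\log n)$ rounds or requires $n^{\Omega(1)}$ rounds. When both kinds of type occur, \eqref{eq:counting} says which.

\subparagraph{Positive margin.}
The algorithm is an instance of the multiplicative weights method~\cite{AHK12}. Variables and constraints repeatedly make proposals, and each edge keeps track of how much its two ends have disagreed.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $\eta=\gamma/2$ and fix $\theta$ with $\gamma(\theta)\ge\eta$. Each edge $e=vC$ between a variable $v$ and a constraint $C$ has a counter $D_e$, initially $0$, known to both ends. Repeat the following round $T=\lfloor2\eta^{-2}\ln(2n^2)\rfloor+1$ times.
\begin{enumerate}
\item Each variable $v$ picks $x_v\in\{0,1\}$ to minimize $x_v\sum_{C}\sinh(\eta D_{vC})$.
\item Each constraint $C$ picks $z_C\in P$ to maximize $\sum_{v}z_{C,v}\sinh(\eta D_{vC})$.
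\item The ends of each edge $e=vC$ exchange $x_v$ and $z_{C,v}$, and add $\delta_e=x_v-z_{C,v}$ to $D_e$.
\end{enumerate}
At the end, $v$ outputs $1$ if the average $\bar x_v$ of its proposals exceeds the threshold of its sort, and $0$ otherwise.

The proposals jointly minimize $\sum_e\delta_e\sinh(\eta D_e)$. A strict solution gives proposals with every $\delta_e=0$, so this sum is at most $0$. Since $\delta_e\in\{-1,0,1\}$,
\[
\cosh(\eta D_e+\eta\delta_e)\le\cosh(\eta D_e)\cosh\eta+\delta_e\sinh(\eta D_e)\sinh\eta.
\]
Therefore $\sum_e\cosh(\eta D_e)$ grows by a factor of at most $\cosh\eta\le e^{\eta^2/2}$ per round. It starts below $n^2$, so after the last round
\[
|\bar x_v-\bar z_{C,v}|=\frac{|D_{vC}|}{T}\le\frac{\ln(2n^2)}{\eta T}+\frac\eta2<\eta.
\]
Here $\bar z_C\in\conv(P)$ is the average proposal of $C$.

Suppose that $C$ sees an output $y\notin Q$. By the choice of $\theta$, some position $j\in J(y)$, holding a variable $v$, satisfies $\pm(\bar z_{C,v}-\theta_{\sigma_j})\ge\eta$. Hence $\pm(\bar x_v-\theta_{\sigma_j})>0$. So $v$ outputs $1$ if $C$ is covering and $0$ if $C$ is packing, which contradicts $j\in J(y)$.
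\end{proof}

\subparagraph{Negative margin.}
For $g:\{0,1\}^{\Z_p}\to\{0,1\}$, let $\pi_g(x)$ be the probability that $g$ equals $1$ on independent bits of mean $x$. We use the following theorem of Friedgut and Kalai.

\begin{lemma}[\cite{FK96}]\label{lem:fk}
There is an absolute constant $c_1$ with the following property. Let $g$ be a monotone function of $p$ bits that is invariant under a transitive permutation group. Let $0<\xi<1/2$ and $\delta=c_1\log(1/(2\xi))/\log p$. If $\pi_g(x)>\xi$ and $x+\delta\le1$, then $\pi_g(x+\delta)>1-\xi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
We first reduce to a finite template. For every $\theta$, some type, some $y\notin Q$ and some $x\in\conv(P)$ make the maximum in Definition~\ref{def:margin} smaller than $\gamma/2$. This is an open condition on $\theta$, and $[-1,2]^\Sigma$ is compact. So finitely many types, involving finitely many sorts, already form a template with negative margin. It suffices to prove the lower bound for this template, and from now on $\gamma$ denotes its margin.

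Let $D$ be the largest arity and let $\xi=1/(3D)$. Choose a prime $p$ so large that the $\delta$ of Lemma~\ref{lem:fk} is less than $|\gamma|$. By Lemma~\ref{lem:interp}, it is enough to show that there is no interpolation of order $2^{|\Sigma|2^p}+1$. Suppose there is one, and take the functions $g_\sigma$ of Lemma~\ref{lem:structural}.

If $g_\sigma$ is not constant, define $\theta_\sigma$ by $\pi_{g_\sigma}(\theta_\sigma)=1/2$. Set $\theta_\sigma=-1$ if $g_\sigma\equiv1$, and $\theta_\sigma=2$ if $g_\sigma\equiv0$. By Lemma~\ref{lem:fk} and monotonicity, for all $x\in[0,1]$,
\[
x<\theta_\sigma-\delta\ \Rightarrow\ \pi_{g_\sigma}(x)\le\xi,
\qquad
x>\theta_\sigma+\delta\ \Rightarrow\ \pi_{g_\sigma}(x)\ge1-\xi.
\]

Since $\gamma(\theta)\le\gamma<-\delta$, there are a type, a vector $y\notin Q$ and a point $x\in\conv(P)$ with $\pm(x_j-\theta_{\sigma_j})<-\delta$ for all $j\in J(y)$. Draw the $p$ rows of a matrix $Y$ independently from a distribution on $P$ with mean $x$. The column $Y_j$ then consists of independent bits of mean $x_j$. So for each $j\in J(y)$, we have $g_{\sigma_j}(Y_j)=y_j$ with probability at least $1-\xi$. With probability at least $2/3$ this holds for all $j\in J(y)$ at once. In that case $(g_{\sigma_j}(Y_j))_j\notin Q$, contradicting Lemma~\ref{lem:structural}.
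\end{proof}

\subparagraph{Zero margin.}
A sharp threshold says nothing about the threshold point itself. For counting constraints, a fixed-point argument takes its place.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
Both kinds of type occur, since otherwise $\theta=-1$ or $\theta=2$ would show that $\gamma>0$. By~\eqref{eq:counting}, there are a covering type and a packing type with
\[
\frac{a-b+1}{d-b+1}=\frac{L}{L'+1}=\frac tm,
\]
where $t/m$ is in lowest terms and $0<t<m$. We show that there is no interpolation $(f_\lambda)$ of order $k=\binom mt$, and then Lemma~\ref{lem:interp} applies. Suppose there is one. Index the $k$ coordinates by the $t$-subsets $S$ of $[m]$, and for $j\in[m]$ let $e_j\in\{0,1\}^k$ indicate the sets that contain $j$.

Applying the packing type to the all-zero matrix gives $f_\lambda(\mathbf0)=0$. Applying the covering type to the all-one matrix gives $f_\lambda(\mathbf1)=1$. We also claim that
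\begin{equation}\label{eq:nae}
f_{\lambda^1}(e_1),\dots,f_{\lambda^m}(e_m)\text{ are not all equal whenever }\lambda^1,\dots,\lambda^m\text{ are close.}
\end{equation}
To see this, form a matrix with $(d-b+1)/m$ copies of each column $e_j$ and $b-1$ all-one columns. Use the point $\lambda^j$ for the copies of $e_j$, and $\lambda^1$ for the other columns. Each row has $a$ ones, so the output has at least $b$ ones, and the values in~\eqref{eq:nae} are not all $0$. Similarly, take $(L'+1)/m$ copies of each $e_j$ and pad with all-zero columns. Each row has $L$ ones, so the packing type shows that the values are not all $1$.

Let $K=\{x\in[0,1]^m:\sum_jx_j=t\}$. For $x\in K$, define $u(x)\in[0,1]^k$ by scaling the numbers
\[
\prod_{j\in S}x_j\prod_{j\notin S}(1-x_j)
\]
so that the largest is $1$. They are not all zero, because $x$ has at most $t$ entries equal to $1$ and at least $t$ nonzero entries. Let $\varphi_j(x)=\Pr[f_{\lambda(u(x))}(e_j)=1]$, which is continuous in $x$. If $x_j=0$, then $e_j$ vanishes on $\supp u(x)$, so $\varphi_j(x)=0$. Likewise, $x_j=1$ implies $\varphi_j(x)=1$.

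By Brouwer's theorem, the map that sends $x$ to the point of $K$ nearest to $x-\varphi(x)$ has a fixed point $x$. This point minimizes the linear function $\langle\varphi(x),\cdot\rangle$ over $K$. Suppose that $\varphi_j(x)=1$ and $\varphi_l(x)=0$ for some $j$ and $l$. Then $x_j>0$ and $x_l<1$, and moving mass from $j$ to $l$ decreases the linear function. This is impossible, so either all $\varphi_j(x)$ are positive or all are less than $1$. In either case we can choose possible values $\lambda^1,\dots,\lambda^m$ of $\lambda(u(x))$ that violate~\eqref{eq:nae}.
\end{proof}

\section{General Load Balancing}

We start with the lower bounds. They follow the plan of Lemma~\ref{lem:interp}, but use much smaller instances so that the exponents are exact. We then give matching algorithms.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all integers $k\ge1$, $T\ge0$ and $n\ge(Ck^4(T+1))^k$. No $T$-round non-signaling algorithm achieves a ratio below $k+1$ with probability at least $1/2$, for either of these problems:
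\begin{enumerate}
\item[(i)] additive loads, unit weights, and admissible sets of size at most $(k+1)!\,k!$;
\item[(ii)] class loads, with each client picking a single adjacent server.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=k+1$ and $W=T+3$. Take the standard (Freudenthal) triangulation of the simplex $\{x\in\mathbb R^q_{\ge0}:\sum_ix_i=qW\}$, whose vertices are the integer points $\lambda$. It has $(qW)^k$ full-dimensional \emph{cells}, each with $q$ vertices. Two vertices of a cell differ by at most $1$ in each coordinate, and each vertex lies in at most $q!$ cells. Every vertex has $\lambda_i\ge W$ for some $i$.

For each problem, we build an instance $I$ in which every assignment has load at least $q$, together with instances $I_1,\dots,I_q$ that have $\OPT\le1$.

\emph{Problem (i).} The clients are the vertices. There is a server $(\Delta,\pi)$ for each cell $\Delta$ and each bijection $\pi$ from its vertices to $[q]$, adjacent to the vertices of $\Delta$. For each $i$ with $\lambda_i>0$, client $\lambda$ has the admissible set
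\[
B_i(\lambda)=\{(\Delta,\pi):\lambda\in\Delta,\ \pi(\lambda)=i\},
\]
which has size at most $q!\,k!$.

An assignment labels each vertex $\lambda$ by an index in $\supp\lambda$. By Sperner's lemma, some cell $\Delta$ receives all $q$ labels. If $\pi$ is its labeling, then the server $(\Delta,\pi)$ has load $q$.

Let $Z_i$ consist of the servers whose cell has a vertex with $\lambda_i\ge W$. Obtain $I_i$ by deleting the clients with $\lambda_i=0$. If every remaining client picks $B_i$, then $(\Delta,\pi)$ serves at most the client $\pi^{-1}(i)$.

\emph{Problem (ii).} Place $q^2$ servers at each vertex, and let $S(\Delta)$ be the set of $q^3$ servers at the vertices of a cell $\Delta$. Let $A(\Delta)$ be the set of indices $i$ such that $\lambda_i>0$ at every vertex of $\Delta$. This set is nonempty. There is a client $(\Delta,\pi)$ for each cell $\Delta$ and each injection $\pi:A(\Delta)\to S(\Delta)$. This client is adjacent to the servers $\pi(i)$, and it belongs to class $i$ at the server $\pi(i)$.

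Fix an assignment, and say that a server \emph{holds} $i$ if it serves a client of its class $i$. For each cell $\Delta$, there is an $i\in A(\Delta)$ held by all but at most $q-1$ servers of $S(\Delta)$. Otherwise we could greedily choose an injection $\pi$ such that no $\pi(i)$ holds $i$, and the client $(\Delta,\pi)$ would be unassigned. Label $\Delta$ with such an $i$, and let $F_i$ be the union of the closed cells labeled $i$.

Every point $x$ of the simplex lies in some $F_i$ with $x_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets $F_1,\dots,F_q$ have a common point. The cells containing that point all share a vertex, so some vertex lies in cells with all $q$ labels. At most $q(q-1)$ of the $q^2$ servers at this vertex fail to hold some class. Hence one of them has load $q$.

Let $Z_i$ consist of the servers at vertices with $\lambda_i\ge W$. Obtain $I_i$ by deleting the clients with $i\notin A(\Delta)$. If every remaining client picks $\pi(i)$, then every load is at most $1$.

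\emph{Conclusion.} In both constructions, the deletions affect only nodes in cells where $\lambda_i\le1$. The coordinate $\lambda_i$ changes by at most $1$ in two hops, so these nodes are at distance at least $2(W-2)>T+1$ from $Z_i$. Both instances have at most $2q^{3q}(qW)^k$ nodes, and $q$ times this number is at most $(Ck^4(T+1))^k$ for an absolute constant $C$. When $\OPT\le1$, a ratio below $k+1$ means that all loads are at most $k$. The theorem now follows from Lemma~\ref{lem:glue}.
\end{proof}

\begin{corollary}\label{cor:polylog}
For every $c$ there is a $c'>0$ such that the following holds for all large $n$. No $(\log n)^c$-round algorithm achieves ratio $c'\log r/\log\log r$ for unit clients with admissible sets of size at most $r$, where $16\le r\le n$. No such algorithm achieves ratio $c'\log n/\log\log n$ for class loads with single-server choices.
\end{corollary}

\begin{proof}
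Take $k=\max\{1,\lfloor c'\log r/\log\log r\rfloor\}$, with $r=n$ for class loads. If $c'$ is small enough, then $(k+1)!\,k!\le r$ and $(Ck^4(T+1))^k\le n$.
\end{proof}

\subsection{Matching algorithms in the \local{} model}

The first algorithm is the usual application of a network decomposition.

\begin{theorem}\label{thm:upper}
For monotone subadditive loads, arbitrary admissible sets and any integer $k\ge1$, a $k$-approximation can be computed deterministically in $k\,n^{1/k}\polylog(n)$ \local{} rounds. In particular, ratio $O(\log n/\log\log n)$ takes $\polylog(n)$ rounds.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cluster} to the client graph with $s=1$. Each cluster computes an optimal assignment of its own clients, which has maximum load at most $\OPT$ by monotonicity. A server is adjacent to at most one cluster of each color. By subadditivity, its load is at most $k\cdot\OPT$.
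\end{proof}

\begin{theorem}\label{thm:sets}
For additive loads with arbitrary weights and admissible sets of size at most a known bound $r\ge16$, a randomized \local{} algorithm computes an $O(\log r/\log\log r)$-approximation with high probability in $\polylog(n)$ rounds.
\end{theorem}

The algorithm first computes a fractional solution with small support, and then rounds it.

\begin{claim}\label{clm:lists}
In $\polylog(n)$ rounds, each client can compute a list of $k=\lceil\log_2n\rceil$ admissible sets, possibly with repetitions, with the following property. If every client picks uniformly from its list, then every server has expected load at most $16\cdot\OPT$.
\end{claim}

\begin{proof}
Let $W=\lceil\log_2k\rceil+1$, and apply Lemma~\ref{lem:cluster} to the client graph with $s=2W$. Each cluster computes an optimal assignment of the clients within distance $W-1$ of it. For a client $c$, let $\lambda_i(c)=\max\{0,W-d_i(c)\}$, where $d_i(c)$ is the distance from $c$ to the nearest client of color $i$.

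If $\lambda_i(c)>0$, then $c$ receives a set from exactly one cluster of color $i$. Give this set probability $p_i(c)$, proportional to $2^{\lambda_i(c)}$. Let $M(c)=\sum_{i\in[k]}2^{\lambda_i(c)}$. The terms with $\lambda_i(c)=0$ sum to at most $k\le2^W$, and some other term equals $2^W$. Therefore $p_i(c)\le2\cdot2^{\lambda_i(c)}/M(c)$.

Fix a server and one of its neighbors $c_0$. Every neighbor $c$ of the server satisfies $|\lambda_i(c)-\lambda_i(c_0)|\le1$ for all $i$, so
\[
p_i(c)\le8\cdot2^{\lambda_i(c_0)}/M(c_0).
\]
All neighbors with $\lambda_i(c)>0$ receive their $i$-th set from the same cluster, so these sets put load at most $\OPT$ on the server. Summing over $i$, the expected load is at most $8\cdot\OPT$.

Finally, $c$ takes $\lfloor2kp_i(c)\rfloor$ copies of its $i$-th set. This gives at least $k$ entries, and $c$ keeps exactly $k$ of them. No probability more than doubles.
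\end{proof}

The rounding combines the grouping of Shmoys and Tardos~\cite{ST93} with the iterated local lemma of Leighton et al.~\cite{LLRS01}. We use the parallel algorithm of Moser and Tardos~\cite{MT10} in the following form. Suppose that $\mathrm{poly}(n)$ bad events are determined by independent variables. Suppose that each has probability at most $p$ and shares variables with at most $\Delta$ others, where $ep(\Delta+1)\le1/2$. Then an outcome avoiding all of them is found with high probability in $O(\log^2n)$ rounds on the dependency graph.

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Compute the lists of Claim~\ref{clm:lists}. At a given server, the \emph{mass} of a client is the fraction of its list that contains this server. Each server sorts its clients of positive mass by non-increasing weight. It cuts them into consecutive \emph{groups}, closing a group as soon as its total mass reaches $1$.

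Every weight in the first group is at most $\OPT$. Every weight in a later group is at most the sum of weight times mass over the preceding group. So if the server ends up serving at most $\alpha$ clients from each group, its load is at most $\alpha(\OPT+16\cdot\OPT)$. It remains to achieve $\alpha=O(\log r/\log\log r)$.

Each list entry uses at most $r$ groups, one at each of its servers. We maintain lists of a common length $\ell$ such that each group is used by at most $\beta\ell$ entries, with $2\le\beta\le4$. Initially $\ell=k$ and $\beta=2$.

In a \emph{thinning step}, each client draws a new list of $\ell'$ independent uniform entries from its current list. The number of new entries that use a given group is a sum of independent indicators with mean at most $\beta\ell'$. It depends on at most $4\ell$ clients, and so shares variables with at most $4\ell^2r$ other groups.

Let $\ell_0$ be a large constant. While $\ell>\max\{r^2,\ell_0\}$, take $\ell'=\lceil\sqrt\ell\,\rceil$ and $\delta=\ell^{-1/8}$. By the Chernoff bound, a group is used more than $(1+\delta)\beta\ell'$ times with probability at most $\exp(-\ell^{1/4}/2)$. Since $4\ell^2r\le4\ell^3$, the Moser--Tardos algorithm avoids all these events. We then replace $\beta$ by $(1+\delta)\beta$. The length at least halves in each step, so the values of $\delta$ sum to $O(\ell_0^{-1/8})$, and $\beta$ stays below $4$.

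Once $\ell\le\max\{r^2,\ell_0\}$, take $\ell'=1$. A group is used at least $\alpha$ times with probability at most $(4e/\alpha)^\alpha$, and it shares variables with $O(r^5)$ other groups. The Moser--Tardos algorithm therefore applies with some $\alpha=O(\log r/\log\log r)$. There are $O(\log k)$ thinning steps, each taking $O(\log^2n)$ rounds.
\end{proof}

\appendix
\section{Constraints That Are Not Monotone}\label{app}

A \emph{phase labeling} of a directed graph gives each vertex a label in $\Z_6$ so that the label increases by $1$ along every arc. Suppose that a phase labeling is promised, and that we want a proper coloring with a constant number of colors.

The linear relaxation of the promise is satisfied on every directed graph by giving each vertex the uniform distribution on $\Z_6$. So no rule that rounds each vertex from its own fractional value can work. Nevertheless, the problem takes a subpolynomial number of rounds.

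\begin{theorem}
There is a constant $c$ such that every directed graph with a phase labeling can be properly $c$-colored in $2^{O(\sqrt{\log n})}$ deterministic \local{} rounds.
\end{theorem}

\begin{proof}
We use a construction in the style of Conner and Floyd~\cite{CF59}. Let $S^3\subset\mathbb C^2$ be the unit sphere, and let $\tau(z,w)=(-z,e^{2\pi i/3}w)$. This isometry has order $6$, preserves orientation, and moves every point by at least $\sqrt3$.

The map $(z,w)\mapsto(z^3,\bar w^2)/\|(z^3,\bar w^2)\|$ commutes with $\tau$ and has degree $-6$. Choose a small ball whose six images under the powers of $\tau$ are disjoint. Modify the map smoothly inside this ball so as to raise the degree by $1$, and copy the modification to the other five balls. The result is a smooth map $\phi$ of degree $0$ that commutes with $\tau$. By Hopf's theorem, there is a smooth homotopy $G:S^3\times[0,1]\to S^3$ from $G(\cdot,0)=\phi$ to a constant map $G(\cdot,1)=x_*$. Let $L\ge1$ be a Lipschitz constant for $G$ in each argument.

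Set $k=\lceil\sqrt{\log n}\,\rceil$ and $W=\lceil2kL^k\rceil$. For $\lambda\in\Lambda$ and $a\in\Z_6^k$, define $F(\lambda,a)=x^k$, where
\[
x^0=x_*,\qquad x^i=\tau^{a_i}G(\tau^{-a_i}x^{i-1},\lambda_i/W).
\]
This map has three properties.
\begin{enumerate}
\item If $\lambda_i=0$, then $x^i=\phi(x^{i-1})$, so $F$ does not depend on $a_i$.
\item We have $F(\lambda,a+\mathbf1)=\tau F(\lambda,a)$. Indeed, at an index with $\lambda_i=W$ we have $x^i=\tau^{a_i}x_*$, so the two computations differ by $\tau$. Each later step preserves this relation.
\item If $\lambda$ and $\lambda'$ are close, then $\|F(\lambda,a)-F(\lambda',a)\|\le kL^k/W\le1/2$.
\end{enumerate}

Apply Lemma~\ref{lem:cluster} with $s=2W$. Each cluster computes a phase labeling of the subgraph induced by the vertices within distance $W-1$ of it. Define $\lambda(v)$ as in Claim~\ref{clm:lists}. When $\lambda_i(v)>0$, let $a_i(v)$ be the label that $v$ receives from color $i$; otherwise choose $a_i(v)$ arbitrarily. Fix a partition of $S^3$ into $c$ parts of diameter at most $1$, and color $v$ by the part containing $F(\lambda(v),a(v))$.

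Consider an arc from $u$ to $v$. The points $\lambda(u)$ and $\lambda(v)$ are close. If $\lambda_i(u)$ and $\lambda_i(v)$ are both positive, then both labels come from the same cluster, so $a_i(v)=a_i(u)+1$. By the first property, we may assume that this equation holds for every $i$. By the other two properties, the points of $u$ and $v$ are at distance at least $\sqrt3-1/2>1$, so their colors differ. The number of rounds is $kW n^{1/k}\polylog(n)=2^{O(\sqrt{\log n})}$.
\end{proof}

\end{document}
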